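# PRODUCTS OF BAND-LIMITED FUNCTIONS AND THE CURVATURE OF DIRICHLET SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplication of band-limited functions is shown to control sectional curvature, with no smoothness assumed. The setting is a proper geodesic space with a heat kernel obeying a polynomial diagonal bound, finite speed of propagation, and Varadhan's formula. If the functions approximable at the rate $e^{-RN}$ by functions of bandwidth $N$ form an algebra, then the space has curvature at least $-(\pi/2R)^2$ in the sense of Alexandrov. The constant is sharp. If bandwidths add under multiplication, then the curvature is nonnegative, band-limited functions are entire of exponential type along every geodesic, and Beurling's sampling inequality holds with its classical constants. Among bounded Lipschitz domains with the Neumann Laplacian, bandwidths add exactly on the chambers of reflection groups.

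## 1. Introduction

This article concerns an assumption that underlies sampling and cubature on general spaces. Let $L$ be a Laplace-type operator on a metric measure space $(\mathcal M,\rho,\mu)$, and let $\Sigma_N\subset L^2$ be the spectral subspace of $\sqrt L$ corresponding to $[0,N]$. The *polynomial property* is the inclusion

$$\Sigma_K\cdot\Sigma_N\subset\Sigma_{K+N},\qquad K,N>0. \tag{1.1}$$

Ivanov and Petrushev [17] use its version for bounded functions to build the discrete reproducing operators behind their irregular sampling algorithm in Dirichlet spaces. Their examples of it are the sphere, ball and simplex. Their framework also contains Lie groups, manifolds with Ricci curvature bounded below, and many spaces with no smooth structure. Two questions arise.

**Problem 1.** What does (1.1) imply about the geometry of $\mathcal M$?

**Problem 2.** Does (1.1) alone give the uniform-norm sampling estimates known on the sphere, with the same constants?

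We approach both through a weaker condition. For $R>0$ put

$$\mathcal O_R:=\Big\{f\in L^2:\ \limsup_{N\to\infty}\operatorname{dist}_{L^2}(f,\Sigma_N)^{1/N}\le e^{-R}\Big\}.$$

On the circle these are the functions holomorphic in the strip $|\operatorname{Im}z|<R$. Property (1.1) makes every $\mathcal O_R$ an algebra. On any closed real analytic manifold, $\mathcal O_R$ is an algebra for small $R$.

**Problem 3.** What follows if $\mathcal O_R$ is an algebra for a single $R$?

Under the heat kernel conditions of §2.1, which hold in the Dirichlet spaces of [17], our main result (Theorem 4.1) is the following:

*If $\mathcal O_R$ is an algebra, then $\mathcal M$ is an Alexandrov space of curvature at least $-(\pi/2R)^2$. In particular, the polynomial property forces nonnegative curvature.*

Closed hyperbolic 3-manifolds attain the bound. The theorem rules out (1.1) on any manifold in our setting with one negatively curved tangent plane, and for any non-elliptic sub-Laplacian on a Lie group of polynomial growth. It also leads to a positive answer to Problem 2 (Theorems 5.1 and 5.2). Nonnegative curvature is not sufficient for (1.1), and we do not classify all spaces with this property. For bounded Lipschitz domains with the Neumann Laplacian we do obtain the full list (Theorem 6.1).

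Product assumptions of various strengths appear in [10, 20, 23]. Exponential decay of the coefficients of products of eigenfunctions was proved for hyperbolic manifolds by Sarnak [25] and Bernstein and Reznikov [3], and for analytic manifolds in [27, 8]. The classification of closed manifolds whose eigenfunctions span an algebra is posed in [26, Problem 1.12].

Two earlier results are closest to ours. Lempert and Szőke [19] proved the bound $-(\pi/2R)^2$ for analytic manifolds with a Grauert tube of radius $R$. For small $R$, Boutet de Monvel's theorem [6] identifies $\mathcal O_R$ with the holomorphic functions on that tube. Recently Greilhuber and Speciel [14] proved that a smooth closed manifold is analytic if and only if its triple products decay exponentially at some rate. They continue eigenfunctions along geodesics by Egorov's theorem.

Both arguments need a smooth geodesic flow. Here there are no charts or Jacobi fields, and geodesics may a priori branch. We continue a plurisubharmonic growth rate along geodesics instead, and obtain triangle comparison from pseudoconvexity.

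Section 2 contains the setting and the spectral estimates. The continuation is carried out in §3. Problems 1 and 3 are treated in §4 and Problem 2 in §5. Sharpness and examples are in §6.

The letter $c$ stands for positive constants that may change from line to line, with subscripts marking dependence on small parameters. Geodesics are minimizing and have unit speed. We abbreviate plurisubharmonic to psh.

## 2. Band-limited functions in Dirichlet spaces: Preparation

2.1. **The setting.** Throughout, $(\mathcal M,\rho)$ is a geodesic metric space with compact closed balls, and $\mu$ is a Radon measure of full support. The operator $L\ge0$ is self-adjoint on $L^2(\mathcal M,\mu)$, and $e^{-tL}$ has a continuous kernel $p_t(x,y)\ge0$. We write $A:=\sqrt L$ and assume:

- *Diagonal bound*: for some $d>0$,
$$p_t(x,x)\le ct^{-d/2},\qquad x\in\mathcal M,\ 0<t\le1. \tag{2.1}$$
- *Finite speed of propagation*:
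$$\langle\cos(tA)f,g\rangle=0\quad\text{if}\quad |t|<\rho(\operatorname{supp}f,\operatorname{supp}g). \tag{2.2}$$
- *Varadhan's formula*:
$$\lim_{t\to0}4t\log p_t(x,y)=-\rho(x,y)^2,\qquad x,y\in\mathcal M. \tag{2.3}$$

These conditions hold in the Dirichlet spaces of [10, 17]. Those are strictly local and regular, have a complete intrinsic metric inducing the topology, and satisfy doubling, non-collapsing and the local Poincaré inequality. There (2.1) follows from the Gaussian bound, and (2.2) from the Davies–Gaffney estimate [11]. For (2.3) see [24], or combine [1] with the parabolic Harnack inequality. The conditions also hold on complete non-collapsed manifolds with Ricci curvature bounded below.

2.2. **Localized kernels.** Let $\Pi_j:=\mathbb 1_{[j,j+1)}(A)$, $j=0,1,\dots$. These projections commute with complex conjugation. From (2.1) with $t=(1+j)^{-2}$ we get

$$\|\Pi_j\|_{2\to\infty}\le c(1+j)^{d/2}. \tag{2.4}$$

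The map $x\mapsto p_1(x,\cdot)\in L^2$ is continuous, so band-limited functions are continuous and bounded.

For a Schwartz function $g$ on $\mathbb R$ put $\hat g(\xi):=\int g(t)\cos(t\xi)\,dt$. Let $W[g](x,y)$ be the continuous kernel of $\hat g(A)$. By (2.4),

$$\|\Pi_jW[g](x,\cdot)\|_2\le c(1+j)^{d/2}\sup_{[j,j+1)}|\hat g|. \tag{2.5}$$

Fix an integer $m\ge d+2$. The next lemma is the standard estimate of Cheeger, Gromov and Taylor [9].

**Lemma 2.1.** *If the even part of $g$ vanishes for $|t|\ge r$, then $W[g](x,y)=0$ for $\rho(x,y)>r$. For any $g$, $r\ge0$ and $\varepsilon>0$, both the $L^2$ norm and the supremum of $|W[g](x,\cdot)|$ on $\{\rho(x,\cdot)\ge r\}$ are at most*

$$c_\varepsilon\sum_{k=0}^m\int_{|t|\ge r-\varepsilon}|g^{(k)}(t)|\,dt .$$

*Proof.* The first claim follows from (2.2). For $r\le\varepsilon$, the second follows by summing (2.4)–(2.5) over $j$, since $(1+\xi)^m|\hat g(\xi)|\le c\sum_{k\le m}\|g^{(k)}\|_1$. For $r>\varepsilon$, first multiply $g$ by a cutoff that vanishes for $|t|\le r-\varepsilon$ and equals $1$ for $|t|\ge r-\varepsilon/2$. By the first claim, this does not change the kernel where $\rho\ge r$. □

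2.3. **The algebra property.**

**Lemma 2.2.** *The space $\mathcal O_R$ is an algebra if and only if, for every $\eta>0$, the estimate*

$$\|\Pi_j(fg)\|_2\le c_\eta\,e^{r(k+l-j)+\eta(j+k+l)}\|f\|_2\|g\|_2,\qquad f=\Pi_lf,\ \ g=\Pi_kg, \tag{2.6}$$

*holds with $r=R$. It then holds for all $0\le r\le R$. Property* (1.1) *implies that $\mathcal O_R$ is an algebra for every $R$.*

*Proof.* By (2.4), estimate (2.6) always holds for $r=0$. The exponent is linear in $r$, so the case $r=R$ gives all intermediate values.

With the norms $\|e^{rA}f\|_2$, $r<R$, the space $\mathcal O_R$ is a Fréchet space, continuously embedded in $L^2\cap L^\infty$. If it is an algebra, multiplication is separately continuous by the closed graph theorem, and hence jointly continuous. So for band-limited $f,g$,

$$\|e^{(R-\eta)A}(fg)\|_2\le c_\eta\|e^{RA}f\|_2\|e^{RA}g\|_2,$$

which gives (2.6) for $r=R$.

Conversely, let $f,g\in\mathcal O_R$ and $0\le r'<R$. Choose $r\in(r',R)$ and $\eta<\min\{r-r',R-r\}$. Summing (2.6) over $j,k,l$ gives $e^{r'A}(fg)\in L^2$.

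Under (1.1), the left side of (2.6) vanishes for $j>k+l+2$. For the other $j$, the case $r=0$ gives the case $r=R$. □

We identify a bounded function $F$ with multiplication by $F$ and set

$$\|F\|_{r,\eta}:=\sup_{j,k}e^{r|j-k|-\eta(j+k)}\|\Pi_jF\Pi_k\|_{2\to2}.$$

Suppose $\mathcal O_R$ is an algebra and $F\in\mathcal O_R$. Using (2.6) for $j\ge k$, and taking adjoints for $j<k$, we obtain

$$\|F\|_{r,\eta}\le c_\eta\sum_{l\ge0}e^{(r+\eta)l}\|\Pi_lF\|_2,\qquad 0\le r\le R. \tag{2.7}$$

## 3. Band-limited functions in Dirichlet spaces: Continuation along geodesics

3.1. **Formulation.** Fix $R>0$ and let $S:=\{z\in\mathbb C:|\operatorname{Im}z|<R\}$. Fix $x_0,x_1\in\mathcal M$ with $\rho(x_0,x_1)=2\ell>0$, and write $\rho_\nu:=\rho(x_\nu,\cdot)$ for $\nu=0,1$. The geodesics from $x_0$ to $x_1$ sweep out the nonempty compact sets

$$Z_s:=\{\rho_0=\ell+s,\ \rho_1=\ell-s\},\qquad|s|<\ell .$$

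Let $\mathbb W$ be either $\mathbb C$ or $\{\operatorname{Re}w>0\}$. Let $w\mapsto F_w$ be a holomorphic map from $\mathbb W$ to the bounded continuous functions on $\mathcal M$. Let $\psi:\mathcal M\to\mathbb R$ and $b:[0,R]\times\mathbb W\to\mathbb R$ be continuous, with $b(r,\lambda w)=\lambda b(r,w)$ for $\lambda>0$. We assume the following as the real parameter $n$ tends to $\infty$, locally uniformly in $w$.

(F1) $|F_{nw}(x)|\le\exp(-n\psi(x)\operatorname{Re}w+o(n))$ uniformly on bounded subsets of $\mathcal M$. Also $\|F_{nw}\|_\infty\le\exp(c_1n|w|+o(n))$ for some constant $c_1$.

(F2) $F_n\ge0$, and $n^{-1}\log F_n(x)\to-\psi(x)$ for every $x$.

(F3) For each $\eta>0$, $\|F_{nw}\|_{r,\eta}\le\exp(nb(r,w)+o(n))$ uniformly in $r\in[0,R]$.

**Proposition 3.1.** *Under* (F1)–(F3) *there is a psh function $V$ on $S\times\mathbb W$ such that $V(z,\lambda w)=\lambda V(z,w)$ for $\lambda>0$, and*

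$$V(z,w)\le b(|\operatorname{Im}z|,w), \tag{3.1}$$

$$V(s,w)\le\max_{Z_s}(-\psi\operatorname{Re}w),\qquad-\ell<s<\ell, \tag{3.2}$$

$$V(0,1)\ge-\min_{Z_0}\psi. \tag{3.3}$$

We test $F_{nw}$ against the product of two wave packets, sent from $x_0$ and $x_1$ to meet on $Z_s$. The product is entire in $s$, and its growth is governed by (F3). The packets oscillate, so the delicate estimate is (3.3). We obtain it by deforming them holomorphically into heat kernels, which are positive. A similar mechanism underlies the microlocal form of Holmgren's theorem [16, Theorem 8.5.6].

3.2. **Proof of Proposition 3.1.** For a family of functions $u_\alpha(z,w)$, let $\limsup^*u_\alpha$ denote the upper limit taken jointly in $\alpha$ and as $(z',w')\to(z,w)$. Suppose the $u_\alpha$ are psh and, locally, eventually uniformly bounded above. Then $\limsup^*u_\alpha$ is psh or identically $-\infty$.

Moreover, *at a real $z$ this limit can be computed using real $z'$ only.* Indeed, suppose $u_\alpha(\cdot,w')\le a$ on a real interval around $z$. The two-constants theorem in the two half-discs over this interval gives $u_\alpha(z',w')\le a+c|\operatorname{Im}z'|$ near $z$, uniformly in $\alpha$ and $w'$.

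*Step 1: Construction of $V$ and proof of* (3.1). For $n\ge1$, $h\in[R,R+1]$ and $\tau\in\mathbb C$ put

$$g_\tau(t):=e^{-n(t-\tau)^2+2inh(t-\tau)},\qquad \hat g_\tau(\xi)=\sqrt{\pi/n}\;e^{-nh^2-\xi^2/4n}\cos((\tau+ih)\xi).$$

Define $u_0(z):=W[g_{\ell+z}](x_0,\cdot)$, $u_1(z):=W[g_{\ell-z}](x_1,\cdot)$, and

$$B_{n,h}(z;F):=\int_{\mathcal M}F\,u_0(z)\,u_1(z)\,d\mu .$$

For bounded $F$ this is entire in $z$.

Let $z\in S$ and $y=\operatorname{Im}z$. Since $h\pm y>0$, estimate (2.5) gives

$$\|\Pi_ju_0(z)\|_2\le c(1+j)^{d/2}e^{yj-(j-2nh)^2/4n}.$$

The same bound holds for $u_1(z)$ with $-y$ in place of $y$. Expanding both functions in spectral pieces, we find

$$|B_{n,h}(z;F)|\le c\|F\|_{|y|,\eta}\Big(\sum_{j}(1+j)^{d/2}e^{\eta j-(j-2nh)^2/4n}\Big)^2\le c_\eta e^{8n\eta(h+\eta)}\|F\|_{|y|,\eta}.$$

Here $\eta>0$ is arbitrary. By (F3), the function

$$\Psi(z,w):=\limsup_{n\to\infty}{}^{*}\ \frac1n\log\max_{R\le h\le R+1}|B_{n,h}(z;F_{nw})|$$

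satisfies $\Psi(z,w)\le b(|y|,w)$, and it is psh or identically $-\infty$. Since $b$ is homogeneous, the same is true of

$$V(z,w):=\limsup_{\kappa\to0+}{}^{*}\ \kappa^{-1}\Psi(z,\kappa w).$$

By its definition $V$ is positively homogeneous in $w$. Step 3 will show that $V\not\equiv-\infty$.

*Step 2: Proof of* (3.2). Fix $|s|<\ell$ and $0<\delta<(\ell-|s|)/16$, and put

$$Y:=\{\rho_0\le\ell+s+4\delta,\ \rho_1\le\ell-s+4\delta\}.$$

These compact sets decrease to $Z_s$ as $\delta\to0$.

Let $s'$ be real with $|s'-s|<\delta$. Lemma 2.1 gives $\|u_\nu(s')\|_2\le cn^m$. With $\varepsilon=\delta$, it also bounds the $L^2$ norm of $u_0(s')$ on $\{\rho_0>\ell+s+4\delta\}$ by $c_\delta e^{-2n\delta^2}$. The same bound holds for $u_1(s')$ on $\{\rho_1>\ell-s+4\delta\}$. Therefore

$$|B_{n,h}(s';F\mathbb 1_Y)|\le cn^{2m}\sup_Y|F|,\qquad |B_{n,h}(s';F\mathbb 1_{\mathcal M\setminus Y})|\le c_\delta e^{-n\delta^2}\|F\|_\infty. \tag{3.4}$$

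By (F1) and the remark on real points,

$$\Psi(s',w)\le\max\Big\{\max_Y(-\psi\operatorname{Re}w),\ c_1|w|-\delta^2\Big\}.$$

Replace $w$ by $\kappa w$ and divide by $\kappa$. The second entry tends to $-\infty$ as $\kappa\to0$. Using the remark again, we get $V(s,w)\le\max_Y(-\psi\operatorname{Re}w)$. Letting $\delta\to0$ gives (3.2).

*Step 3: Proof of* (3.3). Take $s=0$ in the definition of $Y$. Then $\rho_0,\rho_1>\ell/2$ on $Y$. Choose a smooth $\chi$ that vanishes on $(-\infty,0]$ and equals $1$ on $[\ell/2,\infty)$. For $\zeta\in\mathbb C$ put

$$v_\nu(\zeta):=W\big[\chi(t)e^{-n(t-\ell)^2-2n\zeta(t-\ell)}\big](x_\nu,\cdot),\qquad I(\zeta):=\int_YF\,v_0(\zeta)\,v_1(\zeta)\,d\mu .$$

The function $I$ is entire. We record three facts about it on the half-disc $Q:=\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le\ell+R+2\}$.

First, $\chi$ is supported in $t\ge0$. So for $\zeta\in Q$ and every $\varepsilon>0$, Lemma 2.1 gives

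$$|v_\nu(\zeta)(x)|\le c_\varepsilon n^m\exp\big(-2n(\rho_\nu(x)-\varepsilon-\ell)\operatorname{Re}\zeta\big).$$

Since $\rho_0+\rho_1\ge2\ell$ and $\mu(Y)<\infty$, it follows that

$$\max_Q|I|\le e^{o(n)}\sup_Y|F|. \tag{3.5}$$

Second, $u_\nu(0)-v_\nu(-ih)=W[(1-\chi)g_\ell](x_\nu,\cdot)$ has $L^2$ norm at most $ce^{-n\ell^2/8}$. Together with (3.4) this gives

$$|I(-ih)|\le|B_{n,h}(0;F)|+c_\delta e^{-n\delta^2}\|F\|_\infty,\qquad R\le h\le R+1. \tag{3.6}$$

Third, at $\zeta=\ell$ the function in square brackets is $\chi(t)e^{n\ell^2-nt^2}$. Its even part equals $\frac12e^{n\ell^2-nt^2}$ for $|t|\ge\ell/2$. By the first claim of Lemma 2.1,

$$I(\ell)=\frac{\pi}{4n}\,e^{2n\ell^2}\int_YF\;p_{1/4n}(x_0,\cdot)\,p_{1/4n}(x_1,\cdot)\,d\mu. \tag{3.7}$$

Now take $F=F_{\kappa n}$ with $\kappa>0$ fixed. Write $\psi_0:=\min_{Z_0}\psi$ and $\psi_\delta:=\min_Y\psi$. The integrand in (3.7) is nonnegative. By (2.3) and (F2), its logarithm divided by $n$ tends pointwise to $-\kappa\psi-\rho_0^2-\rho_1^2$. Apply Fatou's lemma on small balls around a point of $Z_0$ where $\psi=\psi_0$. This yields

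$$\liminf_{n\to\infty}n^{-1}\log I(\ell)\ge-\kappa\psi_0 .$$

Let $\omega\in(0,1)$ be the harmonic measure in $Q$ of the segment $-i[R,R+1]$, seen from the point $\ell$. It does not depend on $n$, $\kappa$ or $\delta$. The two-constants theorem, with (3.5), (3.6) and (F1), gives

$$-\kappa\psi_0\le\omega\max\{\Psi(0,\kappa),\ c_1\kappa-\delta^2\}-(1-\omega)\kappa\psi_\delta .$$

For small $\kappa$ this inequality forces the maximum to equal $\Psi(0,\kappa)$. Hence $\omega V(0,1)\ge-\psi_0+(1-\omega)\psi_\delta$. Since $\psi_\delta\to\psi_0$ as $\delta\to0$, we obtain (3.3). □

**Remark 3.1.** A subharmonic function on $\mathbb W$ that is positively homogeneous of degree one is convex. So each $V(z,\cdot)$ is convex or identically $-\infty$.

## 4. The curvature bound

4.1. **A convexity lemma.** The following is a version, for pseudoconvex sets, of Gårding's theorem that hyperbolicity cones are convex [13]. Its use here was suggested by the Jost–Lehmann–Dyson representation [12].

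**Lemma 4.1.** *Let $G\subset\mathbb C^2$ be an open pseudoconvex set containing $\lambda a$ for all $a\in\mathbb R^2$ and $\lambda\in\mathbb C\setminus\mathbb R$. Then the connected component of $0$ in $G\cap\mathbb R^2$ is convex.*

*Proof.* For $v\in\mathbb C^2$ put

$$\sigma(v):=\{0\}\cup\{\lambda\ne0:\ v/\lambda\notin G\},\qquad H(v):=\max\operatorname{Re}\sigma(v).$$

Since $0\in G$, the set $\sigma(v)$ is compact and lies in $\{|\lambda|\le c|v|\}$. We have $\sigma(\alpha v)=\alpha\sigma(v)$ for $\alpha\in\mathbb C$, and $\sigma(v)\subset\mathbb R$ for real $v$. Thus $H$ is positively homogeneous, $0\le H(v)\le c|v|$, and $H=0$ on $i\mathbb R^2$.

The set $\{(v,\lambda):\lambda\notin\sigma(v)\}$ is biholomorphic to $G\times(\mathbb C\setminus\{0\})$, so it is pseudoconvex. By Hartogs' theorem, $-\log\operatorname{dist}(\lambda,\sigma(v))$ is psh on it. As $\lambda\to+\infty$, the functions $-\lambda\log(\operatorname{dist}(\lambda,\sigma(v))/\lambda)$ converge locally uniformly to $H(v)$. Hence $H$ is psh.

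Let $a,a'\in\mathbb R^2$. The subharmonic function $u(\zeta):=H(\zeta a+ia')$ has at most linear growth and vanishes on the imaginary axis. Homogeneity and upper semicontinuity give $\limsup_{x\to+\infty}u(x)/x\le H(a)$. The Phragmén–Lindelöf principle, applied in the two right quadrants and then in the right half-plane, gives $u(1)\le H(a)$. That is, $H(v)\le H(\operatorname{Re}v)$. Consequently

$$H(\operatorname{Re}v)\le\frac1{2\pi}\int_0^{2\pi}H(\operatorname{Re}v+e^{i\theta}v')\,d\theta\le\frac1{2\pi}\int_0^{2\pi}H(\operatorname{Re}(v+e^{i\theta}v'))\,d\theta$$

for all $v,v'\in\mathbb C^2$. So $H(\operatorname{Re}v)$ is psh, which means that $H$ is convex on $\mathbb R^2$.

For real $a$, we have $a\in G$ if $H(a)<1$, and $a\notin G$ if $H(a)=1$. The component of $0$ is therefore the convex set $\{a\in\mathbb R^2:H(a)<1\}$. □

We also need Kiselman's minimum principle [18] in the following form. *Let $E\subset\mathbb C^2\times\mathbb C$ be open, pseudoconvex, and invariant under real translations of the last variable. If its fibres over $\mathbb C^2$ are connected, then its projection to $\mathbb C^2$ is pseudoconvex.*

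4.2. **Solution of Problems 1 and 3.**

**Theorem 4.1.** *In the setting of* §2.1, *suppose that $\mathcal O_R$ is an algebra, and put $\beta:=\pi/(2R)$. Then for all $o,x_0,x_1\in\mathcal M$ and every midpoint $x_*$ of $x_0$ and $x_1$,*

$$\cosh\beta\rho(o,x_0)+\cosh\beta\rho(o,x_1)\le2\cosh\frac{\beta\rho(x_0,x_1)}2\,\cosh\beta\rho(o,x_*). \tag{4.1}$$

*Thus $\mathcal M$ has curvature at least $-\beta^2$ in the sense of Alexandrov. If* (1.1) *holds, then $\mathcal M$ has nonnegative curvature.*

*Proof.* Replacing $\rho$ by $\beta\rho$ and $L$ by $\beta^{-2}L$, we may assume that $R=\pi/2$ and $\beta=1$. We may also assume $x_0\ne x_1$. We use the notation of §3.

*Step 1: The function $V$.* For $\operatorname{Re}w>0$ take

$$F_w:=\sqrt{w/\pi}\;W[e^{-wt^2}](o,\cdot)=p_{1/4w}(o,\cdot),\qquad\psi:=\rho(o,\cdot)^2 .$$

Condition (F1) follows from Lemma 2.1, and (F2) is (2.3). For $0<\eta'\le\eta$, estimates (2.5) and (2.7) give

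$$\|F_{nw}\|_{r,\eta}\le c_{\eta'}\sum_l(1+l)^{d/2}e^{(r+\eta')l-l^2\operatorname{Re}(1/w)/4n}\le c_{\eta'}\exp\frac{n(r+2\eta')^2}{\operatorname{Re}(1/w)} .$$

Hence (F3) holds with $b(r,w)=r^2/\operatorname{Re}(1/w)$.

Put $\varphi(s):=\rho(o,Z_s)$. Proposition 3.1 provides $V$ with

$$V(z,w)\le\frac{(\operatorname{Im}z)^2}{\operatorname{Re}(1/w)},\qquad V(s,w)\le-\varphi(s)^2\operatorname{Re}w,\qquad V(0,w)=-\varphi(0)^2\operatorname{Re}w, \tag{4.2}$$

where $-\ell<s<\ell$. The last identity holds at $w=1$ by (3.2)–(3.3), and then for all $w$ by the maximum principle.

*Step 2: A pseudoconvex set.* Define

$$D:=\{(z,\zeta)\in S\times\mathbb C:\ V(z,w)+\operatorname{Re}(\zeta w)<0\text{ for some $w$ with }\operatorname{Re}w>0\}.$$

This is the projection of the open pseudoconvex set

$$\{(z,\zeta,\tau):\ z\in S,\ |\operatorname{Im}\tau|<\pi/2,\ V(z,e^\tau)+\operatorname{Re}(\zeta e^\tau)<0\}.$$

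By homogeneity, that set is invariant under real translations of $\tau$. Its fibres are connected by Remark 3.1. So $D$ is pseudoconvex. It has three further properties:

(a) $(z,t^2)\in D$ whenever $z\in S$ and $|\operatorname{Im}t|>|\operatorname{Im}z|$;

(b) $(s,\zeta)\in D$ whenever $-\ell<s<\ell$ and $\zeta<\varphi(s)^2$ is real;

(c) $(0,\varphi(0)^2)\notin D$.

For (a), take $w=i(\operatorname{Im}t)/t$ in (4.2). Then $\operatorname{Re}(1/w)=1$ and $\operatorname{Re}(t^2w)=-(\operatorname{Im}t)^2$. For (b), take $w=1$. Property (c) follows from the last identity in (4.2).

*Step 3: A change of variables.* The map

$$T(z,t^2):=\Big(\tanh z,\ \frac{\cosh t}{\cosh z}\Big)$$

is well defined, holomorphic and injective on $S\times\{t^2:|\operatorname{Im}t|<\pi\}$. Let $G$ be the image of the part of $D$ in this product. Then $G$ is open and pseudoconvex. By (a) with $z=0$ and $t=i\pi/2$, it contains $0$.

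We check the hypothesis of Lemma 4.1. Consider $\lambda(a_1,a_2)$, where $\lambda\notin\mathbb R$ and $(a_1,a_2)\in\mathbb R^2\setminus\{0\}$. Every complex number outside $(-\infty,-1]$ equals $\cosh t$ for some $t$ with $|\operatorname{Im}t|<\pi$.

If $a_1=0$, the point equals $T(0,t^2)$ with $t$ non-real, and (a) applies.

If $a_1\ne0$, then $\lambda a_1=\tanh z$, where $z=x+iy$ and $0<|y|<\pi/2$. The point equals $T(z,t^2)$, where

$$\cosh t=(a_2/a_1)\sinh z .$$

Such a $t$ exists because the right side is zero or non-real. Since $\sinh z=\sinh x\cos y+i\cosh x\sin y$, every real multiple $\alpha$ of it satisfies

$$|\operatorname{Im}\alpha|\ge|\operatorname{Re}\alpha|\tan|y| .$$

Write $t=u+iv$. If $|v|\le|y|$, then $\alpha=\cosh t=\cosh u\cos v+i\sinh u\sin v$ satisfies the strict opposite inequality. Hence $|v|>|y|$, and (a) applies again.

By Lemma 4.1, the component $U$ of $0$ in $G\cap\mathbb R^2$ is convex.

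*Step 4: Comparison.* By (b), $G$ contains the set

$$\{(\tanh s,\ a/\cosh s):\ |s|<\ell,\ 0\le a<\cosh\varphi(s)\}.$$

This set is connected and contains $0$, so it lies in $U$. By (c), the point $(0,\cosh\varphi(0))$ is not in $U$. By convexity, neither is any point above it on the vertical axis. Taking midpoints of the points that correspond to $s$ and $-s$, we get

$$\cosh\varphi(-s)+\cosh\varphi(s)\le2\cosh s\,\cosh\varphi(0),\qquad0<s<\ell .$$

As $s\to\ell$, we have $\varphi(-s)\to\rho(o,x_0)$ and $\varphi(s)\to\rho(o,x_1)$. Also $\varphi(0)\le\rho(o,x_*)$. This proves (4.1).

Return to the original scale. By (4.1), along every geodesic $\gamma$ the continuous function $u(s)=\cosh\beta\rho(o,\gamma(s))$ satisfies $u''\le\beta^2u$ in the sense of distributions. It therefore dominates the solution of $u''=\beta^2u$ with the same endpoint values. This is the point-on-side comparison that defines curvature $\ge-\beta^2$; see [7, Chapters 4 and 10].

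Under (1.1), Lemma 2.2 gives (4.1) for every $\beta>0$. Letting $\beta\to0$, we obtain

$$\rho(o,x_*)^2\ge\tfrac12\rho(o,x_0)^2+\tfrac12\rho(o,x_1)^2-\tfrac14\rho(x_0,x_1)^2,$$

which is the condition of nonnegative curvature. □

**Remark 4.1.** Let $\mathcal M$ be compact, with a real orthonormal basis of eigenfunctions $Le_j=\lambda_j^2e_j$. By (2.1), the number of $\lambda_j\le N$ grows at most polynomially. Hence (2.6) follows from any bound

$$\Big|\int e_je_ke_l\,d\mu\Big|\le c(1+\lambda_j+\lambda_k+\lambda_l)^c\,e^{-R(\lambda_j-\lambda_k-\lambda_l)}. \tag{4.3}$$

In particular, the decay rate $a$ in [14, Theorem 2.1(b)] is at most $\pi/(2\sqrt{|K|})$ if some sectional curvature equals $K<0$.

**Remark 4.2.** The proof of Lemma 2.2 shows that $\Sigma_K\cdot\Sigma_N\subset\Sigma_{(1+o(1))(K+N)}$, as $K+N\to\infty$, is enough for nonnegative curvature. The condition $\Sigma_N\cdot\Sigma_N\subset\Sigma_{aN}$ with an unspecified $a$ is not enough. It holds for every left-invariant metric on $SU(2)$, by comparison with the Casimir operator, and some of these metrics have negatively curved planes.

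## 5. Irregular sampling under the polynomial property

5.1. **Restriction to geodesics.** Let $\mathcal B_N$ be the space of real, bounded, continuous $f$ such that $f\cdot\Sigma_K\subset\Sigma_{K+N}$ for all $K>0$. Under (1.1) it contains the real functions in $\Sigma_N$. The polynomial property in the form [17, (2.12)] implies (1.1), and places all real bounded functions of bandwidth $N$ in $\mathcal B_N$, square integrable or not.

**Theorem 5.1.** *In the setting of* §2.1, *assume* (1.1). *For every $f\in\mathcal B_N$ and every geodesic $\gamma$, the function $f\circ\gamma$ extends to an entire function $f_\gamma$ with*

$$|f_\gamma(z)|\le e^{N|\operatorname{Im}z|}\|f\|_\infty,\qquad z\in\mathbb C. \tag{5.1}$$

*In particular, $|(f\circ\gamma)^{(k)}|\le N^k\|f\|_\infty$ for all $k\ge1$.*

*Proof.* After shifting the parameter, let $x_0=\gamma(-\ell)$ and $x_1=\gamma(\ell)$ be interior points of $\gamma$. By Theorem 4.1, geodesics in $\mathcal M$ do not branch [7, §10.1]. Hence $Z_s=\{\gamma(s)\}$.

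Fix any $R$, and take $\mathbb W=\mathbb C$, $F_w=e^{-wf}$ and $\psi=f$. Conditions (F1) and (F2) are clear. By the definition of $\mathcal B_N$, and by taking adjoints, $\Pi_jf^l\Pi_k=0$ when $|j-k|>lN+1$. Expanding the exponential gives

$$\|F_w\|_{r,\eta}\le\sum_{l\ge0}e^{r(lN+1)}\frac{(|w|\,\|f\|_\infty)^l}{l!}=e^r\exp\big(|w|\,\|f\|_\infty e^{rN}\big).$$

So (F3) holds, and Proposition 3.1 provides $V$ with $V(0,1)>-\infty$ and

$$V(z,w)\le|w|\,\|f\|_\infty e^{N|\operatorname{Im}z|},\qquad V(s,w)\le-f(\gamma(s))\operatorname{Re}w\quad(|s|<\ell). \tag{5.2}$$

Thus $V(z,0)\le0$. Also $V(0,0)\ge\lim_{\lambda\to0+}\lambda V(0,1)=0$, by upper semicontinuity. The maximum principle gives $V(\cdot,0)\equiv0$. Hence every $V(z,\cdot)$ is finite and convex.

We now adapt the proof that the logarithm of the spectral diameter is subharmonic [2]. Put

$$\Delta(z):=\max_{|w|=1}\big(V(z,w)+V(z,-w)\big)\ge0 .$$

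The function

$$|w|\Delta(z)=\max_\theta\big(V(z,e^{i\theta}w)+V(z,-e^{i\theta}w)\big)$$

is psh. So $|e^{q(z)}|\Delta(z)$ is subharmonic for every polynomial $q$. By Radó's criterion, $\log\Delta$ is subharmonic or identically $-\infty$. By (5.2), $\Delta$ vanishes on the non-polar set $(-\ell,\ell)$. Therefore $\Delta\equiv0$.

It follows that $V(z,-w)=-V(z,w)$. So $V$ is pluriharmonic and real linear in $w$. Hence $V(z,w)=-\operatorname{Re}(wf_\gamma(z))$, where $f_\gamma=-2\partial_wV$ is holomorphic on $S$. Now (5.2) gives (5.1) on $S$, and $f_\gamma=f\circ\gamma$ on $(-\ell,\ell)$.

Since $R$ and the interior points are arbitrary, the first claim follows by analytic continuation. The second is Bernstein's inequality for $f_\gamma$. □

5.2. **Solution of Problem 2.** Let $Y\subset\mathcal M$ be a set of sampling points. Suppose each $x\in\mathcal M$ is assigned a point $y_x\in Y$ with $\rho(x,y_x)\le\delta$, and put $\mathcal Eg(x):=g(y_x)$.

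**Theorem 5.2.** *In the setting of* §2.1, *assume* (1.1).

(a) *If $N\delta<\pi/2$, then*

$$\|f\|_\infty\le\frac1{\cos N\delta}\,\sup_{y\in Y}|f(y)|,\qquad f\in\mathcal B_N .$$

(b) *Let $\Phi$ be a linear operator from the bounded real functions on $\mathcal M$ into $\mathcal B_{N'}$, bounded in the uniform norm. Suppose $q:=\delta N'\|\Phi\|<1$, and put $\mathcal R:=(\mathcal I-\mathcal E)\Phi$, with $\mathcal I$ the identity. Then every $f$ with $\Phi f=f$ satisfies*

$$\Big\|f-\sum_{k=0}^{n-1}\mathcal R^k\mathcal Ef\Big\|_\infty\le q^n\|f\|_\infty,\qquad n\ge1 .$$

*Proof.* (a) Let $\|f\|_\infty=1$. By (5.1) and the Duffin–Schaeffer inequality [5, §11.4], we have $(f_\gamma')^2+N^2f_\gamma^2\le N^2$ on $\mathbb R$. Hence

$$|\arccos f(x)-\arccos f(y)|\le N\rho(x,y).$$

Replacing $f$ by $-f$ if necessary, choose $x$ with $f(x)$ arbitrarily close to $1$, and take $y=y_x$.

(b) By Theorem 5.1, $\Phi g$ is Lipschitz with constant $N'\|\Phi g\|_\infty$. So $\|\mathcal R\|\le q$. As in [17], $\mathcal Ef=f-\mathcal Rf$, and the error telescopes to $\mathcal R^nf$. □

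**Remark 5.1.** Part (a) is Beurling's Euclidean inequality [4]. The function $\cos N\theta$ on the circle shows that neither $\pi/2$ nor the factor $1/\cos N\delta$ can be improved in general. Part (b) has the same contraction constant as the result for the sphere in [17, Theorem 4.1]. The general result [17, Theorem 2.1] involves instead the Hölder exponent and the localization constants of the kernel.

## 6. Examples

6.1. **Sharpness of the curvature bound.** Let $\mathcal M$ be a closed 3-manifold of curvature $-1$. We show that $\mathcal O_{\pi/2}$ is an algebra. After rescaling, this shows that Theorem 4.1 is sharp for every $R$. The argument is the method of [25, 3].

Use the notation of Remark 4.1, and write $\lambda_j^2=1+\nu_j^2$. Give the unit tangent bundle the flow-invariant Liouville measure that projects to $\mu$, and put $e_j^t(v):=e_j(\exp tv)$. The mean of $e_j^t$ over the unit vectors at $x$ equals $\phi_j(t)e_j(x)$, where

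$$\phi_j(t)=\frac{\sin\nu_jt}{\nu_j\sinh t}.$$

By invariance under the geodesic flow,

$$\langle e_j^t,e_j^s\rangle=\phi_j(t-s),\qquad\int e_j^0\,e_k^t\,e_l^t=\phi_j(t)\int_{\mathcal M}e_je_ke_l\,d\mu .$$

The function $\phi_j$ is holomorphic for $|\operatorname{Im}t|<\pi$. By the first identity and the spectral theorem, $t\mapsto e_j^t\in L^2$ extends holomorphically to $|\operatorname{Im}t|<\pi/2$, with $\|e_j^{iy}\|_2^2=\phi_j(2iy)$. The second identity at $t=iy$ then gives

$$\Big|\int e_je_ke_l\,d\mu\Big|\le\|e_j\|_\infty\frac{\sqrt{\phi_k(2iy)\phi_l(2iy)}}{\phi_j(iy)},\qquad0<y<\pi/2 .$$

For fixed $0<y<\pi$, the number $\phi_j(iy)$ is comparable to $e^{y\lambda_j}/(1+\lambda_j)$. So (4.3) holds for every $R<\pi/2$. Because $\eta$ is arbitrary in (2.6), that estimate holds for $R=\pi/2$.

6.2. **Lie groups.** Let $L$ be a left-invariant Hörmander sub-Laplacian on a connected Lie group of polynomial growth. If $L$ is not elliptic, the Hausdorff dimension of the intrinsic metric is finite and exceeds the topological dimension [22]. In a finite-dimensional Alexandrov space the two dimensions agree [7, §10.8]. Hence *$\mathcal O_R$ is not an algebra for any $R$.*

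On a non-abelian nilpotent group, every left-invariant Riemannian metric has a direction of negative Ricci curvature [21, Theorem 2.4]. On such a group (1.1) therefore fails in the elliptic case too.

6.3. **Euclidean domains.** Let $\Omega\subset\mathbb R^k$ be a bounded Lipschitz domain. Its closure, with the inner metric and the Neumann Laplacian, falls under §2.1; see [15].

**Theorem 6.1.** *The Neumann Laplacian on a bounded Lipschitz domain $\Omega$ satisfies* (1.1) *if and only if $\Omega$ is a chamber of a discrete group generated by reflections in hyperplanes.*

*Proof.* On a chamber, reflection identifies $\Sigma_N$ with the invariant trigonometric polynomials whose frequencies have length at most $N$. This gives (1.1).

Conversely, assume (1.1) and $0\in\Omega$. Let $\mathcal A$ be the algebra of real functions in $\bigcup_N\Sigma_N$. It contains the constants, and it separates points by (2.3). So it is dense in the real continuous functions on $\overline\Omega$.

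Each $f\in\mathcal A\cap\Sigma_N$ is analytic in $\Omega$. By Theorem 5.1, its homogeneous Taylor polynomial of degree $j$ at $0$ is bounded by $\|f\|_\infty(N|v|)^j/j!$ for real $v$. By polarization, $f$ extends to an entire function $\tilde f$. Applying (5.1) on the lines through $0$ gives $|\tilde f|\le\|f\|_\infty$ on $\mathbb R^k$.

Thus $f\mapsto\tilde f(x)$ is a continuous character of $\mathcal A$ for each $x\in\mathbb R^k$. So there is a continuous map $P:\mathbb R^k\to\overline\Omega$, equal to the identity on $\overline\Omega$, such that $\tilde f=f\circ P$ for all $f\in\mathcal A$. Since $2\nabla f\cdot\nabla g=fLg+gLf-L(fg)\in\mathcal A$, we also have

$$\nabla\tilde f\cdot\nabla\tilde g=(\nabla f\cdot\nabla g)\circ P. \tag{6.1}$$

Eigenfunction expansions of test functions converge in $C^1_{\rm loc}(\Omega)$. So $\mathcal A$ contains local coordinates at each point of $\Omega$. If $P(x)\in\Omega$, it follows that $P$ is smooth near $x$, and by (6.1) it agrees there with a rigid motion $\sigma$. By analyticity $\tilde f\circ\sigma=\tilde f$ everywhere, so $P\circ\sigma=P$.

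Let $\Gamma$ be the group of all rigid motions with $P\circ\sigma=P$. We have shown that $P^{-1}(\Omega)=\bigcup_{\sigma\in\Gamma}\sigma\Omega$. Two points of $\overline\Omega$ in the same orbit coincide. Hence the sets $\sigma\Omega$ are pairwise disjoint, and by volume they form a locally finite family.

Choose $\mathbf f\in\mathcal A^k$ whose Jacobian is not identically zero. The map $\tilde{\mathbf f}$ sends $P^{-1}(\partial\Omega)$ into the null set $\tilde{\mathbf f}(\partial\Omega)$. So $P^{-1}(\partial\Omega)$ has empty interior, and the sets $\sigma\overline\Omega$ cover $\mathbb R^k$.

Every point of $\partial\Omega$ therefore lies in some $\sigma\overline\Omega$ with $\sigma\ne\mathrm{id}$, and is then fixed by $\sigma$. Thus finitely many fixed affine subspaces cover $\partial\Omega$. Those of codimension at least two meet $\partial\Omega$ in relatively nowhere dense sets. So $\partial\Omega$ is covered by mirrors of reflections in $\Gamma$. No mirror meets $\Omega$. Hence $\Omega$ is a component of the complement of the mirrors, that is, a chamber. □
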